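\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Rh}{\widehat R}

\title{Critical behavior of $L_q$ regularization at its phase transition under dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $1<q\le2$, $L_q$-regularized least squares (LQLS) has a phase transition where the number of observations $n$ equals the number of predictors $p$. The known small-noise expansions of its risk diverge there. We determine the optimally tuned risk $R$ through the transition, for Gaussian designs with general covariance $\Sigma$ and for every joint limit with $p\to\infty$, noise level $\sigma\to0$ and $n/p\to\delta\in[1,\infty)$. Outside a window in which $|n-p|$ is bounded, $R$ asymptotically solves $(1-p/n)R+CR^q=\sigma^2$, with an explicit constant $C$. For $\delta>1$ this proves the replica expansion of Huang, Zeng and Yang, removes its restriction to $2\times2$ blocks, and corrects it at $q=2$. At $n=p$ it gives $R\sim(\sigma^2/C)^{1/q}$, so correlation changes the leading term. Inside the window the risk does not concentrate, and we find its limit law. Without noise, $pCR^{q-1}$ is asymptotically chi-square with $p-n$ degrees of freedom. When $p\to\infty$ first, the equation also holds for non-Gaussian designs.
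\end{abstract}

\section{Introduction}

Consider the linear model $y=X\beta_0+w$, where the rows of $X\in\mathbb R^{n\times p}$ have covariance $\Sigma/n$, the signal $\beta_0$ is sparse, and the noise has variance $\sigma^2$. The LQLS estimator and its prediction risk are
\begin{equation}\label{lqls}
\hat\beta(\lambda)=\operatorname*{argmin}_{\beta}\Big\{\tfrac12\|y-X\beta\|_2^2+\lambda\|\beta\|_q^q\Big\},\qquad
R(\lambda)=\tfrac1p\|\Sigma^{1/2}(\hat\beta(\lambda)-\beta_0)\|_2^2 .
\end{equation}
We fix $1<q\le2$ and study the optimally tuned risk $\Rh=\inf_{\lambda>0}R(\lambda)$.

For independent Gaussian predictors and $n/p\to\delta$, \citet{WMZ} showed that the limiting risk vanishes with the noise if $\delta>1$ and does not if $\delta<1$. For $\delta>1$ they obtained an expansion of the form
\begin{equation}\label{old}
\frac{\delta\sigma^2}{\delta-1}-C\Big(\frac{\delta}{\delta-1}\Big)^{q+1}\sigma^{2q}+o(\sigma^{2q}).
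\end{equation}
\citet{WM} treated signals that are not sparse. \citet{HZY} introduced dependence. Using the replica method, they found the same transition for general $\Sigma$ (their Proposition 6) and computed $C$ when $\Sigma$ consists of $2\times2$ blocks (their Proposition 7). They concluded that $\Sigma$ affects only the second dominant term. Rigorous fixed point equations for convex penalties and correlated Gaussian designs are given by \citet{Lou} and, for the LASSO, by \citet{CMW}. Universality is known for independent or block dependent predictors \citep{HS,LS}.

The expansion (\ref{old}) takes $p\to\infty$ first and keeps $\delta$ fixed. Both of its terms diverge as $\delta\downarrow1$, where the design becomes singular. It therefore does not describe the transition itself, or how large $p$ must be for a deterministic formula to apply. Our results are the following.
\begin{enumerate}
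\item The single equation $(1-p/n)R+CR^q=\sigma^2$ gives the risk above, at and just below the transition, for general $\Sigma$. The parameters $n/p$ and $\sigma$ may vary with $p$ at any rate, provided $|n-p|+p\sigma^{2-2/q}\to\infty$.
\item This proviso is necessary. When it fails, the rescaled risk has a nondegenerate limit law, which we identify.
\item In the iterated limit of the earlier papers, the equation does not require a Gaussian design.
\end{enumerate}
For $q=2$, $\Sigma=I$ and $p\to\infty$ first, the equation follows from the closed form of the ridge risk \citep{Dic}. For general $q$ its form is suggested by the expansions of the fixed point equation in \citet{WMZ} and \citet{HZY}. Those equations cannot give the joint limits or the random limit laws, and we do not use them. We show instead that near the transition the estimation error almost lies in the kernel of $X$, where the $L_q$ penalty acts like a power of a Euclidean norm. This is an instance of the Dvoretzky--Milman phenomenon, which we obtain from the escape theorem of \citet{Gor} as extended by \citet{OT}. \citet{ALSS} use Dvoretzky--Milman theorems for $L_q$ interpolation in the different setting of benign overfitting.

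Section \ref{s2} sets up the framework and reduces LQLS to a scalar equation. Section \ref{s3} states the main result and Section \ref{s4} treats the critical window. Section \ref{s5} covers non-Gaussian designs and examples. A discussion follows, and all proofs are in the Appendix.

\section{Distributional limit of LQLS near the transition}\label{s2}

For vectors in $\mathbb R^p$ write $\ip{u}{u'}=u^Tu'/p$ and $|u|=\ip uu^{1/2}$. Put $\Omega=\Sigma^{-1}$ and $\psi(x)=\operatorname{sign}(x)|x|^{q-1}$, applied entrywise. Let $J=\{j:\beta_{0,j}=0\}$ if $q<2$, and $J=\{1,\dots,p\}$ if $q=2$. With $z\sim N(0,I_p)$, define
\begin{equation}\label{const}
K=\frac{E|z_1|^q}{p}\sum_{j\in J}\Omega_{jj}^{q/2},\qquad
B=\frac1p\,\psi(\beta_0)^T\Omega\,\psi(\beta_0),\qquad C=\frac{K^2}{B}.
\end{equation}
The deterministic quantities $n,\sigma,\Sigma,\beta_0$ depend on $p\to\infty$. We assume throughout:
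\begin{enumerate}
\item $n/p$ is bounded away from $0$ and $\infty$, and $w\sim N(0,\sigma^2I_n)$ is independent of $X$, with $\sigma\ge0$.
\item $X=n^{-1/2}Z\Sigma^{1/2}$. The entries of $Z$ are i.i.d.\ from a fixed symmetric law with variance one and finite fifth moment.
\item $\|\Omega\|=O(1)$, and $K$ and $B$ are bounded away from $0$ and $\infty$.
\item If $q<2$, then $\lim_{x\downarrow0}\limsup_p p^{-1}\#\{j:0<|\beta_{0,j}|\le x\}=0$.
\end{enumerate}
Conditions 3 and 4 hold for the sparse signals and well-conditioned covariances of \citet{HZY}, with sparsity $0<\epsilon<1$. We need no bound on $\|\Sigma\|$, no gap between zero and the nonzero coefficients, and no convergence of $K$ or $B$. Limits of random quantities are in probability, and $\Rightarrow$ denotes convergence in law.

Set
\[
A=Z^TZ/n,\qquad \xi=Z^Tw/\sqrt n,\qquad b=\Omega^{1/2}\psi(\beta_0),\qquad \ell=q\lambda .
\]
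With probability tending to one, $\xi$ is not a positive multiple of $b$. The equation
\begin{equation}\label{scalar}
\Psi_\lambda(R):=\Big|\big(\sqrt R\,A+\ell KR^{(q-1)/2}I\big)^{-1}(\xi-\ell b)\Big|=1
\end{equation}
then has a unique positive root $R^\circ(\lambda)$ for every $\lambda>0$.

\begin{proposition}\label{p1}
Let $n/p\to1$, and let $\lambda>0$ depend on $p$ and on the data in any way. If $R(\lambda)\to0$ or $R^\circ(\lambda)\to0$, then $R(\lambda)/R^\circ(\lambda)\to1$. Moreover, for any deterministic functions $\phi=\phi_p$ that are $1$-Lipschitz for $|\cdot|$,
\[
\phi\Big(\frac{\hat\beta(\lambda)-\beta_0}{\sqrt{R(\lambda)}}\Big)-E\phi(\Sigma^{-1/2}z)\to0 .
\]
\end{proposition}

The error thus has a Gaussian shape. Its size is that of a ridge regression with isotropic design and the self-consistent ridge parameter $\ell KR^{q/2-1}$. The approximation has small relative error however fast the risk vanishes.

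\section{Asymptotic performance across the transition}\label{s3}

If $\sigma=0$ and $n\ge p$, least squares is exact. We therefore assume that $\sigma>0$ or $n<p$. Let $\Delta=1-p/n$, let $R_\star$ be the unique positive root of
\begin{equation}\label{state}
\Delta R+CR^q=\sigma^2,
\end{equation}
and put
\begin{equation}\label{dim}
d=|n-p|+pCR_\star^{q-1}.
\end{equation}
Then $d\asymp|n-p|+p\sigma^{2-2/q}$. Indeed, $R_\star^q\asymp\sigma^2$ if $CR_\star^{q-1}\ge2|\Delta|$, and $\sigma^2=O(|\Delta|^{q/(q-1)})$ otherwise. Our main result is as follows.

\begin{proposition}\label{p2}
Let $Z$ be Gaussian, $\sigma\to0$, $\liminf n/p\ge1$ and $d\to\infty$. Then $\Rh/R_\star\to1$. More precisely,
\begin{equation}\label{main}
\Big(1-\frac pn\Big)\Rh+(1+o_P(1))\,C\Rh^{\,q}=\sigma^2\big(1+O_P(d^{-1/2})\big).
\end{equation}
If $\sigma>0$, both conclusions also hold for $R(\lambda_\star)$, where $\lambda_\star=K\sigma^2R_\star^{q/2-1}/(qB)$.
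\end{proposition}

\subsection{Noiseless settings}
If $\sigma=0$ and $1\ll p-n\ll p$, Proposition \ref{p2} gives
\[
\Rh=(1+o_P(1))\Big(\frac{1-n/p}{C}\Big)^{1/(q-1)}.
\]
Proposition 6 of \citet{HZY} predicts that the risk is positive below the transition. Here we obtain the exponent and the constant with which it vanishes. The transition has the same location for all $1<q\le2$, but a small shortage of observations costs much less when $q$ is small.

\subsection{Noisy settings}
If $\sigma>0$, the root of (\ref{state}) has the scaling form
\[
R_\star=(\sigma^2/C)^{1/q}\,\Phi_q\big(\Delta\,C^{-1/q}\sigma^{2/q-2}\big),\qquad \Phi_q(x)^q+x\,\Phi_q(x)=1 .
\]
The crossover therefore takes place at $|\Delta|\asymp\sigma^{2-2/q}$. At $n=p$,
\[
\Rh=(1+o_P(1))(\sigma^2/C)^{1/q}\qquad\text{whenever } p^{-q/(2q-2)}\ll\sigma\ll1 .
\]
The first dominant term now depends on $q$, on the signal and on $\Sigma$.

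If $\Delta\gg\sigma^{2-2/q}$, then (\ref{main}) reads
\[
\Rh=\frac{\sigma^2}{\Delta}\big(1+O_P((n-p)^{-1/2})\big)-(1+o_P(1))\frac{C\sigma^{2q}}{\Delta^{q+1}} .
\]
This contains (\ref{old}) for general $\Sigma$, and it remains valid as $\Delta\to0$ up to the crossover.

\section{Asymptotic performance inside the critical window}\label{s4}

If $d$ is bounded, then along a subsequence $n-p=m$ is constant and $\sigma=O(p^{-q/(2q-2)})$. For Gaussian $Z$ and fixed $m$, the smallest nonzero eigenvalues of $pZ^TZ$ converge jointly in law to points $0<\Lambda_0<\Lambda_1<\cdots\uparrow\infty$. These form the real hard edge process with parameter $|m|$ \citep[Theorem 1]{RR}. Let $x_1,x_2,\dots$ consist of $\max(-m,0)$ zeros followed by these points. Let $g_i,f_i$ be independent $N(0,1)$ variables, independent of $(x_i)$. For $v\ge0$, define $r_{m,v}$ as the infimum over $L>0$ of the unique root $r>0$ of
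\begin{equation}\label{edge}
\sum_{i\ge1}\Big(\frac{v\sqrt{x_i}\,g_i-Lf_i}{x_i\sqrt r+Lr^{(q-1)/2}}\Big)^2=1 .
\end{equation}

\begin{proposition}\label{p3}
Let $Z$ be Gaussian, let $n-p=m$ be fixed, and suppose $p\sigma^2(pC)^{1/(q-1)}\to v^2<\infty$.
\begin{enumerate}
\item[(a)] $(pC)^{1/(q-1)}\Rh\Rightarrow r_{m,v}$.
\item[(b)] If $v=0$ and $m<0$, then $pC\Rh^{\,q-1}\Rightarrow\chi^2_{|m|}$.
\item[(c)] If $v=0$, $m\ge0$ and $\sigma>0$, then $\Rh/(p\sigma^2)\Rightarrow\min_{L\ge0}\sum_i(\sqrt{x_i}\,g_i-Lf_i)^2/x_i^2$.
\end{enumerate}
The limits in (b) and (c), and in (a) when $v>0$, are nondegenerate.
\end{proposition}

For Gaussian designs, every sequence with $\sigma\to0$ and $\liminf n/p\ge1$ has a subsequence covered by Proposition \ref{p2} or Proposition \ref{p3}. Along such sequences, $\Rh$ is asymptotically equivalent to a deterministic sequence if and only if $d\to\infty$. In all regimes, $\Sigma$ and $\beta_0$ enter only through $C$.

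\section{Non-Gaussian designs and examples}\label{s5}

\begin{proposition}\label{p4}
Let $Z$ be any matrix satisfying Condition 2.
\begin{enumerate}
\item[(a)] If $n/p\to\delta<1$, then $\Rh\ge c_0(1-\delta)^{1/(q-1)}$ with probability tending to one, where $c_0>0$ does not depend on $\delta$ or $\sigma$.
\item[(b)] Let $\sigma_k\to0$ and $\delta_k\to\delta\in[1,\infty)$, with $\sigma_k>0$ or $\delta_k<1$ for each $k$. Let $P_k$ refer to the model with $\sigma=\sigma_k$ and $n/p\to\delta_k$, where $\Sigma$ and $\beta_0$ do not depend on $k$. For every $\eta>0$,
\[
\lim_{k\to\infty}\limsup_{p\to\infty}P_k\Big(\big|(1-1/\delta_k)\Rh+C\Rh^{\,q}-\sigma_k^2\big|>\eta\Rh^{\,q}\Big)=0 .
\]
\item[(c)] Let $\sigma=0$ and let $p-n\ge1$ be fixed. Suppose that the entries of $\beta_0$ have bounded deterministic magnitudes and independent uniform signs, independent of $Z$, with Condition 3 imposed on $EB$. Then $pC\Rh^{\,q-1}\Rightarrow\chi^2_{p-n}$.
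\end{enumerate}
\end{proposition}

To evaluate $C$, let the entries of $\beta_0$ be i.i.d., equal to $0$ with probability $1-\epsilon$ and otherwise distributed as a nonzero variable $U$ with $EU^2<\infty$. Suppose that $\Omega_{jj}=\omega+o(1)$ for all but $o(p)$ indices and that $p^{-1}\sum_{i,j}\Omega_{ij}\to\omega_1$. For $q<2$, the law of large numbers gives
\begin{equation}\label{Cex}
C\to\frac{(1-\epsilon)^2(E|z_1|^q)^2\,\omega^q}{\epsilon\,\omega\,E|U|^{2q-2}-\epsilon^2(\omega-\omega_1)(E\psi(U))^2}.
\end{equation}
Three examples, with $0<\rho<1$, are listed below.
\begin{center}
\begin{tabular}{lcc}
\hline
Covariance & $\omega$ & $\omega_1$\\ \hline
$2\times2$ blocks with correlation $\rho$ & $1/(1-\rho^2)$ & $1/(1+\rho)$\\
$\Sigma_{ij}=\rho^{|i-j|}$ & $(1+\rho^2)/(1-\rho^2)$ & $(1-\rho)/(1+\rho)$\\
All correlations equal to $\rho$ & $1/(1-\rho)$ & $0$\\ \hline
\end{tabular}
\end{center}
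The first row reproduces the constant in Proposition 7 of \citet{HZY}. That proposition also includes $q=2$, but there the factor $(1-\epsilon)^2$ must be deleted, because all coordinates contribute to $K$. The last row has $\|\Sigma\|\asymp p$ and lies outside their assumptions.

\section{Discussion}

For $1<q\le2$, the covariance does not move the phase transition of LQLS. It does determine the leading term of the risk there, through the same constant that gives the second dominant term for $\delta>1$.

We have not treated $0\le q\le1$, where the transition lies below $\delta=1$ and our kernel argument does not apply. For non-Gaussian designs, Proposition \ref{p1} holds at all scales, but we have evaluated the root of (\ref{scalar}) only in the cases of Proposition \ref{p4}. The other joint limits require control of the eigenvectors of $A$ in the direction $b$ at the hard edge.

\section{Appendix}
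\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

The letter $M$ denotes constants depending only on $q$ and the bounds in Conditions 1--3. Vector error terms are measured in $|\cdot|$. Besides the hard edge limit stated in Section \ref{s4}, we use the following results.
\begin{itemize}
\item[(F1)] Let $n/p\to\delta$. The empirical spectral measure of $A$, and its spectral measure at any deterministic sequence of unit vectors, converge to the Marchenko--Pastur law $F_\delta$ \citep[Theorem 1]{BMP}. Also $\|A\|$ stays bounded, and for $\delta\ne1$ the nonzero eigenvalues stay bounded away from zero \citep{BY}.
\item[(F2)] Let $n\asymp p$, and let $\mathcal S$ be a closed subset of the Euclidean unit sphere with $\sqrt n-E\max_{x\in\mathcal S}z^Tx\ge\theta\sqrt n$ for a fixed $\theta>0$. For each fixed $\theta'<\theta$, $\min_{x\in\mathcal S}\|Zx\|_2\ge\theta'\sqrt n$ with probability tending to one. This is the lower bound in Theorem II of \citet{OT}, which does not require convexity.
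\item[(F3)] For Gaussian $Z$ and $n\ge p$, the least singular value of $Z$ is below $\eta(\sqrt n-\sqrt{p-1})$ with probability at most $(M\eta)^{n-p+1}+e^{-n/M}$ \citep{RV}.
\item[(F4)] For a standard Gaussian vector $z$ and a smooth Lipschitz vector field $\Gamma$, the variable $z^T\Gamma(z)-\operatorname{div}\Gamma(z)$ has mean zero and variance at most $E\|\Gamma\|_2^2+E\|\nabla\Gamma\|_F^2$. This follows from the second order Stein formula \citep{BZ}.
\end{itemize}

Let $s_1\le\dots\le s_p$ and $e_1,\dots,e_p$ be the eigenvalues and orthonormal eigenvectors of $A$. Given $Z$, we have $\xi\sim N(0,\sigma^2A)$. We may therefore write
\[
e_i^T\xi=\sigma\sqrt{s_i}\,g_i,\qquad e_i^Tb=\sqrt B\,f_i,
\]
where the $g_i$ are i.i.d.\ $N(0,1)$ and independent of $Z$, and $|f|=1$. For Gaussian $Z$ we take the eigenvectors to be Haar distributed. Then $f=f'/|f'|$, with $f'$ standard Gaussian and independent of $(s_i)$ and $(g_i)$.

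\subsection{Proof of Proposition \ref{p1}}

Put $u=\Sigma^{1/2}(\hat\beta(\lambda)-\beta_0)$, so that $R(\lambda)=|u|^2$. The first order condition for (\ref{lqls}) is
\begin{equation}\label{kkt}
Au=\xi-\ell b-\ell N(u),\qquad N(u):=\Omega^{1/2}\{\psi(\beta_0+\Omega^{1/2}u)-\psi(\beta_0)\}.
\end{equation}
The bound $|\psi(x)-\psi(x')|\le2|x-x'|^{q-1}$ and Jensen's inequality give
\begin{equation}\label{holder}
|N(u)-N(u')|\le M|u-u'|^{q-1}.
\end{equation}
For $u\ne0$ define $\mathcal E(u)$ by $N(u)=K|u|^{q-2}(u+\mathcal E(u))$. Then $|\mathcal E(u)|\le M|u|$. Define also the seminorm
\[
\nu(u)=\Big(\frac1p\sum_{j\in J}|(\Omega^{1/2}u)_j|^q\Big)^{1/q}.
\]
It is $M$-Lipschitz, so $\operatorname{Var}\nu(z)=O(1/p)$. Since $E\nu(z)^q=K$, we get $E\nu(z)=K^{1/q}+o(1)$.

\begin{lemma}\label{l1}
Let $n/p\to1$, $0<\theta<1$, and let $\phi$ be deterministic and $1$-Lipschitz. With probability tending to one, every $x$ with $|x|=1$ and $\ip x{Ax}<\theta^4/16$ satisfies $|\phi(x)-E\phi(z)|<2\theta$.
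\end{lemma}
\begin{proof}
Let $\mathcal B=\{x:|x|=1,\ |\phi(x)-E\phi(z)|\ge2\theta\}$, which we may assume nonempty, and let $\bar z=z/|z|$. By Gaussian concentration, $|\phi(\bar z)-E\phi(z)|\le\theta$ with probability tending to one. On this event every $x\in\mathcal B$ has $|x-\bar z|\ge\theta$, that is, $\ip{x}{\bar z}\le1-\theta^2/2$. Hence $\mathcal S=\mathcal B/\sqrt p$ satisfies $E\max_{x\in\mathcal S}z^Tx\le(1-\theta^2/2+o(1))\sqrt p$. By (F2), $\ip x{Ax}^{1/2}\ge\theta^2/4$ on $\mathcal B$ with probability tending to one.
\end{proof}

\begin{lemma}\label{l2}
Let $u\ne0$ and $u'$ be random vectors with $|u|=o_P(1)$ and $|u'|=O_P(|u|)$. Suppose that
\begin{equation}\label{iso}
\nu(u+su')^q=K|u+su'|^q+o_P(|u|^q)\quad\text{for each rational }s.
\end{equation}
Then $\ip{u'}{\mathcal E(u)}=o_P(|u|^2)$. Condition (\ref{iso}) holds if $n/p\to1$ and $|Au|+|Au'|=o_P(|u|)$.
\end{lemma}
\begin{proof}
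Let $N_0(u)=\Omega^{1/2}1_J\psi(\Omega^{1/2}u)$, where $1_J$ is the coordinate projection. If $q=2$, then $N=N_0$. If $q<2$ and $|\beta|>x>0$, then $|\psi(\beta+h)-\psi(\beta)|\le Mx^{q-2}|h|$, as one sees by treating $|h|\le x/2$ and $|h|>x/2$ separately. Let $\pi_x$ be the fraction of indices with $0<|\beta_{0,j}|\le x$. H\"older's inequality on those indices gives
\[
|N(u)-N_0(u)|\le Mx^{q-2}|u|+M\pi_x^{1-q/2}|u|^{q-1}.
\]
By Condition 4, $N(u)=N_0(u)+o_P(|u|^{q-1})$.

Put $\bar u=u/|u|$ and $\bar u'=u'/|u|$. The convex function $\nu^q$ has gradient $qN_0$ for the inner product $\ip\cdot\cdot$. By (\ref{iso}) and the concavity of $x^{q/2}$,
\[
qs\ip{N_0(\bar u)}{\bar u'}\le K(|\bar u+s\bar u'|^q-1)+o_P(1)\le qsK\ip{\bar u}{\bar u'}+Ks^2|\bar u'|^2+o_P(1).
\]
Taking small $s$ of both signs gives $\ip{N_0(\bar u)-K\bar u}{\bar u'}=o_P(1)$. The first claim follows because $N_0$ is homogeneous of degree $q-1$.

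For the second claim, let $x=\bar u+s\bar u'$. Then $|x|=O_P(1)$ and $|Ax|=o_P(1)$. Where $|x|\ge\eta$, apply Lemma \ref{l1} to $x/|x|$ and $\nu/M$. Where $|x|<\eta$, both $\nu(x)^q$ and $K|x|^q$ are at most $M\eta^q$. Now let $\eta\downarrow0$.
\end{proof}

Lemma \ref{l1} is uniform in $x$, so Lemma \ref{l2} also applies to vectors defined only on a sequence of events.

\paragraph{Step 1: a priori bound.}
We claim that
\begin{equation}\label{apriori}
|u|=o_P(1)\ \text{ and }\ |Au-\xi+\ell b|\le M\ell|u|^{q-1}\quad\text{imply}\quad\sigma+\ell=o_P(|u|).
\end{equation}
Fix $0<\eta<1$ and let $\Pi$ be the spectral projection of $A$ on $[0,\eta]$. By (F1) and conditioning on $Z$,
\[
|\Pi b|^2=B\Big(\int_0^\eta dF_1+o_P(1)\Big),\quad |\Pi\xi|^2=\sigma^2\Big(\int_0^\eta s\,dF_1+o_P(1)\Big),\quad \ip{\Pi\xi}{b}=\sigma\,o_P(1).
\]
The density of $F_1$ is of order $s^{-1/2}$ on $(0,1)$. So, with probability tending to one,
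\[
M^{-1}(\eta^{3/4}\sigma+\eta^{1/4}\ell)\le|\Pi(\xi-\ell b)|\le\eta|u|+M\ell|u|^{q-1}.
\]
The last term is $o_P(\ell)$ and can be absorbed on the left. Thus $\sigma+\ell\le M\eta^{1/4}|u|$, which proves (\ref{apriori}).

\paragraph{Step 2: linearization.}
Suppose that $|u|=o_P(1)$, that $\sigma+\ell=o_P(|u|)$, and that $(A+\mu)u=\xi-\ell b-\ell N(u)$ for some random $\mu\ge0$. Then $|Au|\le|(A+\mu)u|=o_P(|u|)$, and $\gamma:=\ell K|u|^{q-2}=o_P(1)$. With $Q=\gamma(A+\mu+\gamma)^{-1}$,
\[
u=(A+\mu+\gamma)^{-1}(\xi-\ell b)-Q\,\mathcal E(u).
\]
The vector $u'=Q^2\mathcal E(u)$ satisfies $|u'|\le M|u|$ and $|Au'|\le M\gamma|u|$. Lemma \ref{l2} gives $|Q\mathcal E(u)|^2=\ip{u'}{\mathcal E(u)}=o_P(|u|^2)$. Therefore
\begin{equation}\label{lin}
|(A+\mu+\gamma)^{-1}(\xi-\ell b)|=(1+o_P(1))|u|.
\end{equation}

\paragraph{Step 3: conclusion.}
Note that
\begin{equation}\label{mono}
\Psi_\lambda(kR)\le k^{-(q-1)/2}\Psi_\lambda(R)\qquad(k\ge1).
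\end{equation}
If $R(\lambda)\to0$, Steps 1 and 2 apply to (\ref{kkt}) with $\mu=0$. Then (\ref{lin}) says that $\Psi_\lambda(R(\lambda))\to1$, and (\ref{mono}) gives $R(\lambda)/R^\circ(\lambda)\to1$. Lemma \ref{l1}, applied to $u/|u|$ and $x\mapsto\phi(\Omega^{1/2}x)/M$, gives the distributional statement.

Now suppose that $R^\circ=R^\circ(\lambda)\to0$. The vector $(A+\ell K(R^\circ)^{q/2-1})^{-1}(\xi-\ell b)$ has squared norm $R^\circ$ and satisfies the hypotheses of (\ref{apriori}). Hence $\sigma+\ell=o_P(\sqrt{R^\circ})$. On the event $R(\lambda)>2R^\circ$, minimize the convex objective of (\ref{lqls}) over $|u|^2\le2R^\circ$. The minimizer lies on the boundary and satisfies the equation of Step 2 with a Lagrange multiplier $\mu\ge0$. On this event, (\ref{lin}) and (\ref{mono}) give
\[
1+o_P(1)\le\Psi_\lambda(2R^\circ)\le2^{-(q-1)/2}.
\]
So the event has vanishing probability. Thus $R(\lambda)\to0$, and the previous case applies. \qed

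\subsection{Proof of Proposition \ref{p2}}

\paragraph{Rescaling.}
Let $\Rh^\circ=\inf_\lambda R^\circ(\lambda)$, and let $R_1\to0$ be positive and deterministic. Apply Proposition \ref{p1} first to a near minimizer of $R^\circ$ and then to a near minimizer of $R$. This shows that
\begin{equation}\label{transfer}
n/p\to1\ \text{ and }\ \Rh^\circ=O_P(R_1)\quad\text{imply}\quad\Rh=\Rh^\circ+o_P(R_1).
\end{equation}
For the moment let $d>0$ be any scale, and put
\[
x_i=\frac{p^2s_i}{d^2},\quad a=\frac{n-p}{d},\quad c=\frac{pCR_1^{q-1}}{d},\quad v^2=\frac{p\sigma^2}{dR_1},\quad L=\frac{p^2\ell KR_1^{q/2-1}}{d^2}.
\]
For $r>0$, substitution in (\ref{scalar}) gives $\Psi_\lambda(rR_1)^2=S_p(t)/r$, where $t=Lr^{q/2-1}$ and
\[
S_p(t)=\frac1d\sum_i\Big(\frac{v\sqrt{x_i}\,g_i-\alpha tf_i}{x_i+t}\Big)^2,\qquad\alpha^2=\frac{r^{2-q}}{c}.
\]
Since $\Psi_\lambda$ is strictly decreasing,
\begin{equation}\label{equiv}
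\Rh^\circ<rR_1\quad\text{if and only if}\quad\inf_{t>0}S_p(t)<r.
\end{equation}
Write $S_p=v^2V_p+\alpha^2H_p-2v\alpha W_p$, where
\[
V_p(t)=\frac1d\sum_i\frac{x_ig_i^2}{(x_i+t)^2},\quad H_p(t)=\frac1d\sum_i\frac{t^2f_i^2}{(x_i+t)^2},\quad W_p(t)=\frac1d\sum_i\frac{t\sqrt{x_i}\,g_if_i}{(x_i+t)^2}.
\]
Values at $t=0$ are limits from the right. The function $V_p$ decreases and $H_p$ increases, so the triangle inequality gives
\begin{align}
S_p(t)^{1/2}&\ge\alpha H_p(t_1)^{1/2}-vV_p(t_1)^{1/2}&&(t\ge t_1),\label{large}\\
S_p(t)&\ge\alpha^2H_p(0)+\big(vV_p(t_0)^{1/2}-\alpha\{H_p(t_0)-H_p(0)\}^{1/2}\big)_+^2&&(t\le t_0).\label{small}
\end{align}

\paragraph{Random matrix estimates.}
Gaussianity of $Z$ enters the proof only through the next lemma. Its first part is a loop equation argument, in the spirit of \citet{BMPa}.

\begin{lemma}\label{l3}
Let $Z$ be Gaussian.

(a) Suppose that $d\to\infty$, $d=o(p)$, and $(n-p)/d$ has a finite limit $a$. For $t>0$ let $T(t)$ be the positive root of $T(T+a)=t$. Then
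\[
\frac1d\sum_i\frac{t}{x_i+t}\to T(t),\qquad\frac1d\sum_i\frac{tf_i^2}{x_i+t}\to T(t),\qquad H_p(0)\to a_-:=\max(-a,0).
\]
If $a\ne0$, then also $V_p(0)=O_P(1)$.

(b) Suppose that $n-p\to\infty$ and $\sigma>0$. Put $u_0=A^{-1}\xi$ and $R_0=\sigma^2/\Delta$. Then
\[
\|A^{-1}\|=O_P(\Delta^{-2}),\qquad\frac{\Delta^3\ip{u_0}{A^{-1}u_0}}{\sigma^2}\to1,\qquad\frac{\Delta^3|A^{-1}b|^2}{B}\to1,
\]
the pair $(u_0,\Delta^2A^{-1}u_0)$ satisfies (\ref{iso}), and
\[
\zeta:=\big||u_0|^2/R_0-1\big|+\Delta^2|\ip{u_0}{A^{-1}b}|/\sigma=O_P((n-p)^{-1/2}).
\]
\end{lemma}
\begin{proof}
For $\gamma>0$ put $G=(A+\gamma)^{-1}$ and $\tilde G=(ZZ^T/n+\gamma)^{-1}$, and let
\[
\tau=\gamma\tr G,\qquad\tilde\tau=\gamma\tr\tilde G=\tau+n-p,\qquad\Theta=\gamma\tr(AG^2)\le\min(\tau,\tilde\tau).
\]
Apply (F4) to $\Gamma(Z)=\gamma ZG$. Its derivative in a direction $\dot Z$ is
\[
(\gamma\tilde G)\dot Z(\gamma G)-Y\dot Z^TY,\qquad Y=\sqrt{\gamma/n}\,ZG .
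\]
Since $\|Y\|_F^2=\Theta$, we get $\operatorname{div}\Gamma=\tau\tilde\tau-\Theta$, $\|\nabla\Gamma\|_F^2\le4\tau\tilde\tau$ and $\|\Gamma\|_F^2=n\gamma\Theta$. Hence
\[
D:=n\gamma(p-\tau)-\tau\tilde\tau+\Theta\quad\text{satisfies}\quad ED=0,\quad ED^2\le n\gamma E\Theta+4E\tau\tilde\tau .
\]
From $ED=0$ and $\Theta\le(\tau\tilde\tau+1)/2$ we obtain, for all $n,p,\gamma$,
\begin{equation}\label{count}
E\tau\tilde\tau\le2np\gamma+1 .
\end{equation}
In (a), take $\gamma=t(d/p)^2$. Then $\tau$, $\Theta$ and $D$ are $O_P(d)$, and $n\gamma=o(d)$. Dividing $D$ by $d^2$ gives $(\tau/d)(\tau/d+a)=t+o_P(1)$, which is the first limit. Inserting the weights $f_i'^2$ keeps the conditional mean and gives conditional variance at most $2\tau/d^2$. This proves the second limit. The third holds because $A$ has exactly $(p-n)_+$ zero eigenvalues.

Next let $n\ge p$, and let $e$ be a Euclidean unit vector independent of $Z$. Rotate $e$ to the first coordinate and regress the first column of $Z$ on the others. The residual sum of squares $\chi$ has law $\chi^2_{n-p+1}$. The squared norm $\chi'$ of the coefficient vector is distributed as $\chi^2_{p-1}/\chi^2_{n-p+2}$. Block inversion gives
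\[
e^TA^{-1}e=n/\chi,\qquad\|A^{-1}e\|_2^2=(n/\chi)^2(1+\chi').
\]
The first identity, applied to $Z$ or $Z^T$, shows that $\sum_{s_i>0}g_i^2/s_i$ is distributed as $n\chi^2_{\min(n,p)}/\chi^2_{|n-p|+1}$. This gives $V_p(0)=O_P(1)$ when $a\ne0$.

In (b), the two displayed quantities are $\Delta^{-1}(1+O_P((n-p)^{-1/2}))$ and $\Delta^{-3}(1+o_P(1))$. Write $u_0=\sigma A^{-1/2}z$ with $z$ independent of $Z$, and take $e$ proportional to $z$ or to $b$. This gives the two limits and bounds the first term of $\zeta$. The bound on $\|A^{-1}\|$ is (F3). Given $Z$, the variable $\ip{u_0}{A^{-1}b}$ is centered with variance at most $\sigma^2\|A^{-1}\||A^{-1}b|^2/p=O_P(\sigma^2\Delta^{-5}/p)$, which bounds the second term of $\zeta$. Finally, $u_0+s\Delta^2A^{-1}u_0$ has norm $O_P(|u_0|)$ and a uniformly distributed direction. So (\ref{iso}) follows from the concentration of $\nu(z/|z|)$.
\end{proof}

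Now take $d$ from (\ref{dim}) and $R_1=R_\star$. By (\ref{state}), $R_\star\to0$, and
\[
|a|+c=1,\qquad v^2=(p/n)a+c .
\]
Set $\zeta=0$ unless $a\ge1/2$, so that $\zeta=O_P(d^{-1/2})$. It suffices to prove
\begin{equation}\label{goal}
\Rh/R_\star\to1,\qquad|\Delta\Rh+C\Rh^{\,q}-\sigma^2|\le\zeta\sigma^2+o_P(R_\star^q),
\end{equation}
and the same for $R(\lambda_\star)$. Passing to subsequences, we may assume that $a,c,v$ converge.

\paragraph{Case 1: $c$ has a positive limit.}
Then $d=o(p)$, $n/p\to1$ and $|\Delta|=O(R_\star^{q-1})$. The second part of (\ref{goal}) therefore follows from the first. We write $a,c,v$ also for the limits, so that $v^2=a+c$.

Fix $r>0$. By the conditional variance bound used above, $d^{-1}\sum_itg_i^2/(x_i+t)\to T(t)$. This sum and its analogue with weights $f_i^2$ are concave in $t$, so their derivatives converge locally uniformly. Thus
\[
V_p\to T'=\frac1{2T+a},\qquad H_p\to T-tT'=\frac{T^2}{2T+a}.
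\]
Given $(x_i)$ and $(f_i)$, the variable $W_p(t)$ is centered with variance at most $H_p(t)/(4td)$. Also $|W_p'|\le(V_pH_p)^{1/2}/t$. Hence, locally uniformly on $(0,\infty)$,
\[
S_p(t)\to S(t):=\frac{v^2+\alpha^2T^2}{2T+a}.
\]
As $p\to\infty$ and then $t_1\to\infty$, the right side of (\ref{large}) diverges. As $p\to\infty$ and then $t_0\downarrow0$, the right side of (\ref{small}) tends to $\alpha^2a_-+v^2/|a|=S(0+)$, which is infinite if $a=0$. Consequently $\inf_tS_p\to\inf_tS$.

As $t$ varies, $T$ ranges over $(a_-,\infty)$. Completing the square gives
\[
S(t)-r=\frac{(v^2-ar-cr^q)+\alpha^2(T-cr^{q-1})^2}{2T+a}.
\]
The function $v^2-ar-cr^q$ is strictly concave, nonnegative at $r=0$ and zero at $r=1$. For $0<r<1$ it is positive, so $\inf S>r$. For $r>1$ it is negative, and the value $T=cr^{q-1}>c\ge a_-$ gives $\inf S<r$. By (\ref{equiv}) and (\ref{transfer}), $\Rh/R_\star\to1$.

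For $\lambda=\lambda_\star$ and $r=1$, we have $t=L\to cv^2$ and $\alpha^2\to1/c$. If $v>0$, then $T(cv^2)=c$ and $S_p(t)\to1$. If $v=0$, then $a=-c$ and $t\to0$. In that case $v^2V_p(t)\le v^2V_p(0)\to0$ and $\alpha^2H_p(t)\to a_-/c=1$, so again $S_p(t)\to1$. By (\ref{mono}) and Proposition \ref{p1}, $R(\lambda_\star)/R_\star\to1$.

\paragraph{Case 2: $c\to0$.}
Since $v^2\ge0$, we have $a\to1$. So Lemma \ref{l3}(b) applies, $R_\star/R_0\to1$, and $\kappa:=CR_0^{q-1}/\Delta\to0$. Put $\ell_0=K\Delta R_0^{q/2}/B$ and $y=\ell/\ell_0$. Then $q\lambda_\star/\ell_0\to1$ and
\[
\ell_0^2B\Delta^{-3}=\ell_0K\Delta^{-2}R_0^{q/2}=\kappa R_0 .
\]
By (\ref{kkt}), $u=u_0-\ell h$ with $h=A^{-1}(b+N(u))$.

Consider any random $\lambda$ with $R(\lambda)=O_P(R_0)$. By (\ref{holder}), $|A^{-1}N(u)|=O_P(\sqrt\kappa\,\Delta^{-3/2})$. Hence $|h|^2=(1+o_P(1))B\Delta^{-3}$ and $\ip{u_0}h=o_P(|u_0||h|)$, so
\begin{equation}\label{rough}
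R(\lambda)=(1+o_P(1))R_0(1+\kappa y^2).
\end{equation}
Suppose also that $\kappa y^2=o_P(1)$. Then $|u-u_0|=o_P(\sqrt{R_0})$. By (\ref{holder}) and Lemma \ref{l2},
\[
\ip{A^{-1}u_0}{N(u)}=K|u_0|^{q-2}\ip{A^{-1}u_0}{u_0}+o_P(\Delta^{-2}R_0^{q/2})=(1+o_P(1))K\Delta^{-2}R_0^{q/2}.
\]
Moreover, $\ell|\ip{u_0}{A^{-1}b}|/R_0$ equals $y\sqrt{\kappa/B}=o_P(1)$ times the second term of $\zeta$. Expanding $|u_0-\ell h|^2$, we obtain with probability tending to one
\begin{equation}\label{fine}
\Big|R(\lambda)/R_0-1+\kappa\big\{(2+o_P(1))y-(1+o_P(1))y^2\big\}\Big|\le\zeta .
\end{equation}

For $\lambda=\lambda_\star$, the identity $u=u_0-\ell h$ and (\ref{holder}) show that $x=|u|/\sqrt{R_0}$ satisfies $x\le O_P(1)+O_P(\kappa)x^{q-1}$. So $x=O_P(1)$, and (\ref{fine}) applies with $y\to1$. Next choose $\lambda$ with $R(\lambda)\le\Rh+\kappa^2R_0$. Since $\Rh\le R(\lambda_\star)$, (\ref{rough}) forces $\kappa y^2=o_P(1)$. So (\ref{fine}) applies again, and its braces are at most $1+o_P(1)$. Thus both $\Rh/R_0$ and $R(\lambda_\star)/R_0$ lie within $\zeta+o_P(\kappa)$ of $1-\kappa$. Multiplying by $\sigma^2=\Delta R_0$ and using $\kappa\sigma^2=CR_0^q$ gives (\ref{goal}). \qed

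\subsection{Proof of Proposition \ref{p3}}

Use the rescaling above with $d=1$, and denote the rescaled eigenvalues by $x_i^{(p)}$. Since $\min(\tau,\tilde\tau)=\sum_{s_i>0}\gamma/(s_i+\gamma)$, inequality (\ref{count}) gives $E\#\{i:0<x_i^{(p)}\le t\}\le M\sqrt t$ for $t\ge1$. Integration by parts yields
\begin{equation}\label{tail}
E\sum_{i:\,x_i^{(p)}>s}\frac{g_i^2+f_i^2}{x_i^{(p)}}\le\frac M{\sqrt s}\qquad(s\ge1).
\end{equation}
By the hard edge limit and Skorokhod's theorem, we may assume that $x_i^{(p)}\to x_i$ almost surely for every $i$. We use the same variables $g_i,f_i'$ for all $p$. By Fatou's lemma, (\ref{tail}) also holds in the limit. In particular, the series (\ref{edge}) converges, and it decreases continuously from $\infty$ to $0$ as $r$ increases.

(a) Take $R_1=(pC)^{-1/(q-1)}$, so that $c=1$, and fix $r>0$. Let $S_\infty,V_\infty,H_\infty$ be the sums formed from the limiting variables. Each term of $S_p,V_p,H_p$ converges uniformly on $0<t\le t_1$. The terms with $x_i^{(p)}>s$ are bounded there by a constant times the sum in (\ref{tail}). So the three sums converge uniformly on $(0,t_1]$, in probability. As $t_1\to\infty$, $H_\infty(t_1)$ increases to $\sum_if_i^2=\infty$ and $V_\infty(t_1)$ decreases. By (\ref{large}), $\inf_tS_p\to\inf_tS_\infty$.

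As in (\ref{equiv}), $r_{m,v}<r$ if and only if $\inf_tS_\infty<r$. By the analogue of (\ref{mono}), $\inf_tS_\infty=r$ implies $r_{m,v}=r$. Hence $P(\Rh^\circ<rR_1)\to P(r_{m,v}<r)$ at every continuity point $r>0$. Now apply (\ref{transfer}).

(b) If $v=0$, then $\inf_tS_\infty=r^{2-q}\sum_{i\le|m|}f_i^2$. Therefore $r_{m,0}^{q-1}=\sum_{i\le|m|}f_i^2$.

(c) Take instead $R_1=p\sigma^2$. The rescaled noise level is then $1$, while $c\to0$ and so $\alpha\to\infty$. By the argument in (a),
\[
S_p(y/\alpha)\to\sum_i(\sqrt{x_i}\,g_i-yf_i)^2/x_i^2
\]
uniformly on $0<y\le y_1$. Also $\alpha^2H_p(y_1/\alpha)\to y_1^2\sum_if_i^2/x_i^2$ and $V_p(0)=O_P(1)$, so (\ref{large}) controls $y\ge y_1$. Thus $\inf_tS_p$ converges to the stated minimum, which does not depend on $r$. Apply (\ref{equiv}) and (\ref{transfer}).

It remains to check nondegeneracy. Let $x_i$ be the first positive point, and consider the event $g_if_i<0$. On it $\inf_tS_\infty\ge\min(v^2g_i^2/x_i,\alpha^2f_i^2)$, and the minimum in (c) is at least $g_i^2/x_i$. So the limits in (c), and in (a) with $v>0$, have unbounded support. They are finite almost surely, hence nondegenerate. \qed

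\subsection{Proof of Proposition \ref{p4}}

Let $\Pi$ be the projection on the kernel of $A$.

(a) Equation (\ref{kkt}) gives $\Pi b=-\Pi N(u)$. So $|\Pi b|^2\le MR(\lambda)^{q-1}$ for every $\lambda>0$. By (F1), $|\Pi b|^2=B(1-\delta+o_P(1))$.

(b) Suppose the claim fails. Then, along a subsequence of $k$, the probability exceeds a fixed positive constant for arbitrarily large $p$. We may choose such $p=p_k$ growing as fast as we wish. We check that the conclusions of Lemma \ref{l3} hold along this diagonal sequence, with $\zeta$ as small as we wish.

Fix $k$ and let $p\to\infty$. Then $R_\star$ and $d/p$ stay bounded away from $0$ and $\infty$. By (F1), the measures that put mass $1/p$, respectively $f_i^2/p$, at each $s_i$ converge to $F=F_{\delta_k}$, and so do their masses at zero. The standard Marchenko--Pastur identities state that $\bar\tau=\int\gamma/(s+\gamma)\,dF$ solves
\[
\bar\tau(\bar\tau+\delta_k-1)=\delta_k\gamma(1-\bar\tau),
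\]
and that $\int_{s>0}s^{-1}dF\le\delta_k/|\delta_k-1|$. With $\gamma=t(d/p)^2$, these give part (a) of Lemma \ref{l3} along the diagonal.

Part (b) of the lemma is needed only for $\delta_k>1$. In that case
\[
\int s^{-1}dF=(1-1/\delta_k)^{-1},\qquad\int s^{-2}dF=(1-1/\delta_k)^{-3},
\]
and $s_1\to(1-\delta_k^{-1/2})^2$ \citep{BY}. Conditioning on $Z$ then gives the norm bound, the two limits and $\zeta\to0$. To verify (\ref{iso}), write $u_0+s\Delta^2A^{-1}u_0=\sigma Dz$, where $D=(I+s\Delta^2A^{-1})A^{-1/2}$. With probability tending to one $\|D\|$ is bounded, and then $\nu(Dz)$ and $|Dz|$ have conditional variance $O(1/p)$. Also
\[
E[\nu(Dz)^q\mid Z]=\frac{E|z_1|^q}p\sum_{j\in J}\big((\Omega^{1/2}D^2\Omega^{1/2})_{jj}\big)^{q/2}.
\]
By (F1), the $j$th diagonal entry is $\Omega_{jj}(p^{-1}\tr D^2+o_P(1))$ along every deterministic sequence $j=j(p)$. The entries are bounded, so their average error also tends to zero. Hence $\nu(Dz)^q=K|Dz|^q+o_P(1)$, as required.

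Choose $p_k$ so large that, in addition, $\zeta=o_P(R_\star^q)$ and $\Delta-(1-1/\delta_k)=o(R_\star^{q-1})$. The proof of Proposition \ref{p2} then yields (\ref{goal}) along the diagonal, which is a contradiction.

(c) Let $m=p-n$. A square matrix with i.i.d.\ nondegenerate entries is invertible with probability tending to one \citep{Kom}. So the kernel of $A$ has dimension $m$ with probability tending to one. Also $\operatorname{Var}B=O(1/p)$. When $\sigma=0$, $\Psi_\lambda(R)^2$ decreases to $|\Pi b|^2/(K^2R^{q-1})$ as $\lambda\downarrow0$. Therefore
\[
pC(\Rh^\circ)^{q-1}=\|\Pi b\|_2^2/B .
\]
Choose an orthonormal basis of the kernel as a function of $Z$, and let $e$ be a fixed unit linear combination of it. Given $Z$, the variable $e^Tb$ is a sum of independent signs with coefficient vector $D\Omega^{1/2}e$, where now $D=\operatorname{diag}(|\beta_{0,j}|^{q-1})$. Apply Lemma \ref{l1} at $x=\sqrt p\,e$ to the $O(1)$-Lipschitz functions $|D\Omega^{1/2}x|$ and $\|D\Omega^{1/2}x\|_\infty/\sqrt p$. It shows that the coefficients have sum of squares $EB+o_P(1)$ and maximum $o_P(1)$. The Lindeberg theorem and the Cram\'er--Wold device give $\|\Pi b\|_2^2/B\Rightarrow\chi^2_m$. Finally, apply (\ref{transfer}) conditionally on the signs. \qed

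\end{document}
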